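# Sharpness-Aware Minimization in Logit Space Mitigates the Squeezing Effect at Every Iteration, up to a Sharp Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The negative gradient in Direct Preference Optimization (DPO) pushes probability onto the response that the model already favors, a phenomenon called the *squeezing effect*. Luo et al. (2026) showed in a fixed-feature model that one sufficiently small step of Sharpness-Aware Minimization (SAM) squeezes less than one step of gradient descent (GD). We extend this to the whole trajectory. For every sequence of negative learning rates, every initialization and every number of classes, SAM with a negative logit-space radius of size at most $2\sqrt3$ keeps the rejected label more likely, and the most confident classes less likely, than GD at every iteration. The constant $2\sqrt3$ is optimal. The proof combines exact dynamical equations with a stochastic order that GD preserves. We also find a second sharp threshold. Up to radius $\sqrt6$, SAM only delays the collapse onto one class, whereas larger radii can prevent it permanently.

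## 1 Introduction

DPO (Rafailov et al., 2023) aligns a language model by raising the likelihood of a preferred response relative to a rejected one. The update on the rejected response has a side effect. Ren and Sutherland (2025) showed that gradient ascent on a softmax cross-entropy loss moves probability toward the most confident remaining class, often at the expense of all others. This helps explain why preferred responses can become less likely during training (Razin et al., 2025).

Luo et al. (2026) proposed SAM (Foret et al., 2021) as a remedy. Their main theorem (Theorem 3.2) expands one SAM step with learning rate $\eta$ and radius $|\rho|\le\kappa\sqrt{|\eta|}$ up to an $O(\eta^2)$ remainder. From it they deduce (Corollary 3.6) that, when $\eta\rho>0$, the step leaves less probability than GD on the most confident incorrect class and more on the label. This requires $|\rho|=\kappa\sqrt{|\eta|}$ and a step size below a threshold that depends on the current prediction. The claim about the label also needs a top-2 dominance assumption, which forces all but two classes to hold less than $1.3\%$ of the mass.

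Squeezing accumulates over many steps, and a one-step comparison cannot simply be iterated, because the two methods are at different points after the first step. We therefore ask: *does SAM stay ahead of GD throughout training, and for which radii?*

Our contributions, all in the model of Luo et al., are the following.

- We replace their expansion by exact equations, valid for all $\eta$ and $\rho$ (Theorem 3.1). Their one-step comparison then holds for both signs of $\eta$ in an explicit range, with no assumption on the prediction (Corollary 3.5).
- For negative learning rates of any size, we prove the comparison at **every iteration** and for the top $k$ classes for every $k$ (Theorem 3.4). The admissible radius $2\sqrt3$ is optimal. At each fixed step size we find the admissible radius within a factor of two (Proposition 3.6).
- We show that $\sqrt6$ is the exact radius beyond which SAM can prevent the collapse. Beyond $\sqrt{k(k+1)}$ it can keep $k$ classes equally likely in the limit (Theorem 3.7).

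## 2 Preliminaries

### 2.1 Preference optimization

For a preferred response $y^+$ and a rejected response $y^-$, the DPO gradient is a positive multiple of $\nabla f_{y^+}-\nabla f_{y^-}$, where $f_y$ is the negative log-likelihood of $y$. Following Ren and Sutherland (2025) and Luo et al. (2026), we study the two terms separately. The first is descent on $f_{y^+}$ with $\eta>0$. The second is descent on $f_{y^-}$ with $\eta<0$, and it is the source of squeezing.

### 2.2 Sharpness-aware minimization

For a loss $F$, SAM takes the step
$$
W^{+}=W-\eta\,\nabla F\Big(W+\rho\,\frac{\nabla F(W)}{\|\nabla F(W)\|}\Big),
$$
with the Frobenius norm on matrices and the Euclidean norm on vectors. GD is the case $\rho=0$. Taking $\eta,\rho<0$ amounts to running ordinary SAM on $-F$.

## 3 Learning dynamics in logit space

### 3.1 Setting

Fix $V\ge2$ classes, a label $y$ and a feature vector $\phi\neq0$. Let
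$$
z=W\phi,\quad p=\operatorname{softmax}(z),\quad F(W)=-\log p_y,\quad g=p-e_y,\quad H=\operatorname{Diag}(p)-pp^\top .
$$
With $\mu=\|\phi\|^2$, the step size and radius in logit space are
$$
h=\eta\mu,\qquad r=\rho\sqrt\mu .
$$
Both may vary with the iteration $t$. When we compare SAM and GD, they share the initial point and the step sizes.

We call the $n=V-1$ classes other than $y$ *incorrect*, list $y$ last, and let $y^*$ be a most confident incorrect class at $t=0$. We describe $p$ by
$$
m=1-p_y,\qquad \omega=\log\frac{m}{1-m},\qquad \pi=(p_j/m)_{j\ne y}.
$$
Thus $m=\sigma(\omega)$ for the logistic function $\sigma$, and $g=m(\pi,-1)$. For $v\in\mathbb R^n$, put
$$
\Lambda(\pi,v)=\log\sum_j\pi_je^{v_j},\qquad T(\pi,v)=\big(\pi_je^{v_j-\Lambda(\pi,v)}\big)_j .
$$
We write $u_{(k)}$ for the $k$-th largest entry of a vector $u$, and $P_k(u)$ for the sum of its $k$ largest entries. The total probability of the $k$ most confident incorrect classes is $M_k=mP_k(\pi)$.

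### 3.2 Theory

In these coordinates the SAM update has a closed form.

**Theorem 3.1 (Exact SAM dynamics).** *For any real $\eta$ and $\rho$, define*
$$
c=\frac{r}{\sqrt{1+\|\pi\|^2}},\qquad \xi=T(\pi,c\pi),\qquad \tilde m=\sigma\big(\omega+c+\Lambda(\pi,c\pi)\big),\qquad b=-h\tilde m .
$$
*One SAM step is given by*
$$
\begin{aligned}
&\textbf{(parameters)}&& W^+=W+(b/\mu)\,(\xi,-1)\,\phi^\top,\\
&\textbf{(logits)}&& z^+=z+b\,(\xi,-1),\\
&\textbf{(residuals)}&& g^+=\sigma(\omega^+)(\pi^+,-1),\quad \pi^+=T(\pi,b\xi),\quad \omega^+=\omega+b+\Lambda(\pi,b\xi).
\end{aligned}
$$
*Moreover, with $\tilde g=g+(r/\|g\|)Hg$,*
$$
\|W^+-W+\eta\tilde g\phi^\top\|\le\tfrac12|\eta|\sqrt\mu\,r^2,\qquad
\|z^+-z+h\tilde g\|\le\tfrac12|h|r^2,\qquad
\|g^+-g+hH\tilde g\|\le h^2+\tfrac14|h|r^2 .
$$

For $|\rho|\le\kappa\sqrt{|\eta|}$, the last line recovers the cross-entropy expansions of Luo et al., with explicit constants that do not depend on $V$.

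The exact equations show that SAM acts in two ways. It changes the length of the step from $|h|m$ to $|h|\tilde m$, and its direction from $\pi$ to $\xi$. To follow both effects over time, we need a notion of "more squeezed" that survives further training. We use the reversed hazard rate order (Shaked and Shanthikumar, 2007), applied to ranks.

**Definition 3.2.** For a positive probability vector $\pi\in\mathbb R^n$ and $2\le l\le n$, let $Q_l(\pi)=P_{l-1}(\pi)/\pi_{(l)}$. We write $\pi\succeq\pi'$ if $Q_l(\pi)\ge Q_l(\pi')$ for all such $l$.

This relation is transitive. Since $P_l/P_{l-1}=1+1/Q_l$, the relation $\pi\succeq\pi'$ implies
$$
\frac{P_k(\pi)}{P_l(\pi)}\ge\frac{P_k(\pi')}{P_l(\pi')}\qquad(k\le l).\tag{1}
$$
Taking $l=n$ shows that $\pi$ majorizes $\pi'$. In particular, its entropy is no larger.

**Proposition 3.3 (Negative-gradient steps preserve the order).** *If $\pi\succeq\pi'$ and $b\ge b'\ge0$, then $T(\pi,b\pi)\succeq T(\pi',b'\pi')$ and $\Lambda(\pi,b\pi)\ge\Lambda(\pi',b'\pi')$.*

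There is no upper bound on $b$ here, which lets us treat all step sizes. For $h\ne0$, define
$$
r_0(h)=\sqrt6\,\frac{2-h}{|h|}.
$$

**Theorem 3.4 (SAM versus GD at every iteration).** *Let $(h_t)$ be any sequence of negative step sizes, and let the initial logits be arbitrary.*

*(a) Suppose $0<-r_t\le\max\{2\sqrt3,\,r_0(h_t)\}$ for all $t$. Then for every $t\ge1$ and $1\le k\le n$,*
$$
p_y^{t,\mathrm{SAM}}>p_y^{t,\mathrm{GD}},\qquad M_k^{t,\mathrm{SAM}}<M_k^{t,\mathrm{GD}},\qquad \pi^{t,\mathrm{SAM}}\preceq\pi^{t,\mathrm{GD}} .
$$
*In particular, $p_{y^*}^{t,\mathrm{SAM}}<p_{y^*}^{t,\mathrm{GD}}$. The log-odds gap $\omega^{t,\mathrm{GD}}-\omega^{t,\mathrm{SAM}}$ is strictly increasing in $t$.*

*(b) If $0<-r_t\le r_0(h_t)$ for all $t$, then also $p_j^{t,\mathrm{SAM}}/p_{y^*}^{t,\mathrm{SAM}}\ge p_j^{t,\mathrm{GD}}/p_{y^*}^{t,\mathrm{GD}}$ for every $t$ and every $j\ne y$.*

*(c) If $r_t>0$ for all $t$, with no bound on its size, then the three displayed relations in (a) are reversed.*

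Part (b) applies to a preferred response $j=y^+$: under SAM it never loses more ground to the most confident class than under GD. Part (c) shows that a radius of the wrong sign worsens squeezing at all times.

For a single step we cover both signs of the learning rate. Let $\alpha_i=p_i^1/p_i^0$ be the one-step confidence ratio.

**Corollary 3.5 (One-step confidence ratios).** *Let $hr>0$. Then $\alpha_{y^*}^{\mathrm{SAM}}<\alpha_{y^*}^{\mathrm{GD}}$ without any further condition. Furthermore, $\alpha_y^{\mathrm{SAM}}>\alpha_y^{\mathrm{GD}}$ if $|r|\le r_0(h)$, and also if $h<0$ and $|r|\le2\sqrt3$.*

For small steps this allows radii of order $1/|\eta|$, compared with $\sqrt{|\eta|}$ in Luo et al., and it needs no top-2 dominance. The restrictions that remain cannot be dropped.

**Proposition 3.6 (Sharpness of the radius conditions).** *Let $h$ and $r$ be constant.*

*(a) For every $V\ge4$ and $r<-2\sqrt3$, there are $h<0$ and a nonempty open set of initial logits on which $p_y^{2,\mathrm{SAM}}<p_y^{2,\mathrm{GD}}$ and $M_1^{2,\mathrm{SAM}}>M_1^{2,\mathrm{GD}}$.*

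*(b) If $V\ge3$, $hr>0$ and $|r|>2r_0(h)$, then $\alpha_y^{\mathrm{SAM}}<\alpha_y^{\mathrm{GD}}$ on a nonempty open set of initial logits.*

So for $V\ge4$, the comparison in Theorem 3.4(a) holds for all step sizes and initializations exactly when $|r|\le2\sqrt3$. Also, for $V\ge 3$, some positive radius gives the one-step label inequality at every initialization exactly when $0<h<2$, among positive step sizes.

Squeezing less than GD does not mean avoiding collapse. The next theorem separates the two.

**Theorem 3.7 (Long-run dynamics).** *Let $h$ and $r$ be constant.*

*(a) Let $h<0$ and $-\sqrt6\le r\le0$, and suppose $y^*$ is unique. Then $p_{y^*}^t\to1$, and*
$$
\log p_y^t=-2|h|t+O(1),\qquad \log p_j^t=-|h|t+O(1)\quad(j\ne y,y^*).
$$

*(b) Let $h<0$, and let $K$ be a set of $k\ge2$ incorrect classes. Suppose*
$$
1<\frac{-r}{\sqrt{k(k+1)}}<1+\frac{2k}{|h|}.
$$
*Then, from a nonempty open set of initial logits, $p^t$ converges to the uniform distribution on $K$, and $\log p_y^t=-(1+1/k)|h|t+O(1)$.*

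*(c) Let $h>0$ and $r\ge0$. For every initialization and every $j\ne y$,*
$$
\lim_{t\to\infty}t\,p_j^t=\frac{1}{hV}\exp\Big(-r\sqrt{\tfrac{V}{V-1}}\Big).
$$

Part (a) includes GD. Up to radius $\sqrt6$, SAM therefore changes each probability by only a bounded factor. Part (b) with $k=2$ shows that this threshold is exact for $V\ge3$: beyond it, and for small enough $|h|$, the collapse can be prevented, and the gain over GD in $p_y^t$ is then exponential in $t$. Part (c) shows that for positive learning rates, SAM with any positive radius eventually beats GD on every incorrect class.

Proofs are in Appendix A.

### 3.3 From theory to practice

Theorem 3.4 permits arbitrary radius schedules, so it also covers a summed loss over several examples or tokens with mutually orthogonal features $\phi_i$. Each example then follows Theorem 3.1 with $h_i=\eta\|\phi_i\|^2$ and $r_i=\rho\|\phi_i\|^2\|g_i\|/\|\nabla F\|$, and $|r_i|\le|\rho|\,\|\phi_i\|$.

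The radii $\rho\le10^{-3}$ selected by Luo et al. give $|r|\le\sqrt6$ unless $\|\phi\|$ exceeds about $2400$. In this model, such radii delay squeezing without changing its asymptotic rate. We make no claim about trained features or about the coupled DPO loss.

## 4 Related work

**Squeezing effect.** Ren and Sutherland (2025) introduced the model and proved the one-step effect for GD. Razin et al. (2025) relate likelihood displacement to embedding geometry. Pipano et al. (2026) and Mouiche and Bahi (2026) counter it by changing the objective. The closest work is Luo et al. (2026), from whom we take the problem and the rule that $\rho$ should have the sign of $\eta$. We know of no earlier multi-step comparison of SAM and GD in this setting.

**Sharpness-aware minimization.** Bartlett et al. (2023) and Wen et al. (2023) analyze SAM near minima, and Tan et al. (2025) connect it to predictive entropy. Kim et al. (2023) and Compagnoni et al. (2023) observed that SAM can be attracted to saddle points. Theorem 3.7(b) rests on the same mechanism, here stabilizing a tie between classes.

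**Order-preserving dynamics.** Varre et al. (2026) prove rank preservation and polarization for gradient flow on a value-softmax model. Their ordering concerns coordinates within one trajectory, while ours compares two trajectories. Comparison through an invariant order is the standard method of monotone dynamical systems (Smith, 1995), and the order we use is classical. Our new steps are that negative-gradient updates preserve this order, and that SAM respects it up to radius $2\sqrt3$.

## 5 Conclusion

In the fixed-feature model, SAM mitigates squeezing at every iteration and every step size up to the optimal radius $2\sqrt3$. It can prevent collapse from an open set of initializations only beyond radius $\sqrt6$. Three questions remain open. For positive learning rates, we compare the methods at the first step and asymptotically, but not at all intermediate times. At a fixed step size, our bounds on the critical radius differ by a factor of up to two. Finally, Theorem 3.7(b) is local and does not identify the basins of attraction.

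## A Formal theorems and proofs

**Notation.** Unless stated otherwise, incorrect classes are indexed so that $\pi_1\ge\dots\ge\pi_n$, and $x_j=\log\pi_j$. Then $T(\pi,v)=\operatorname{softmax}(x+v)$ and $\Lambda(\pi,v)=\log\sum_je^{x_j+v_j}$. Superscripts S and G stand for SAM and GD, and $u_+$ is the entrywise positive part of $u$.

We write $u\prec_wv$ if $P_k(u)\le P_k(v)$ for all $k$. We use two standard facts.

- **(W1)** If $u\prec_wv$ and $\psi$ is nondecreasing and convex on an interval containing their entries, then $\sum_j\psi(u_j)\le\sum_j\psi(v_j)$. This is the Tomić–Weyl inequality (Marshall et al., 2011).
- **(W2)** If $w$ and $v$ are nonincreasing and $u\prec_wv$, then $w+u\prec_ww+v$. Indeed, $P_k(w+u)\le P_k(w)+P_k(u)\le P_k(w+v)$.

### A.1 Exact dynamics

**Proof of Theorem 3.1.** The gradient $g\phi^\top$ has norm $\|g\|\sqrt\mu$. The perturbed logits are therefore $z+rg/\|g\|=z+c(\pi,-1)$. Let $q$ be their softmax.

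Adding a vector $(v,-s)$ to the logits replaces $\pi$ by $T(\pi,v)$ and $\omega$ by $\omega+s+\Lambda(\pi,v)$. Hence $q-e_y=\tilde m(\xi,-1)$. The exact equations now follow from $W^+=W-\eta(q-e_y)\phi^\top$ and a second use of the same rule.

For the bounds, let $p(s)=\operatorname{softmax}(z+sv)$, and let $\bar v$ and $\operatorname{Var}(v)$ be the mean and variance of $v$ under $p(s)$. Then $p_j''=p_j\big((v_j-\bar v)^2-\operatorname{Var}(v)\big)$, so
$$
\|p''\|\le\|p''\|_1\le2\operatorname{Var}(v)\le\tfrac12(\max v-\min v)^2\le\|v\|^2 .
$$
Thus $\|\operatorname{softmax}(z+v)-p-Hv\|\le\|v\|^2/2$. Taking $v=rg/\|g\|$ gives $\|q-e_y-\tilde g\|\le r^2/2$, which yields the first two bounds. Taking $v=z^+-z$, and using $\|v\|^2\le2h^2$ and $\|H\|_{\mathrm{op}}\le1/2$, gives the third. ∎

We record two consequences. Since $\Lambda(\pi,c\pi)$ lies between $0$ and $c$,
$$
\operatorname{sign}(\tilde m-m)=\operatorname{sign}(r),\qquad \sigma(\omega-2|r|)\le\tilde m\le\sigma(\omega+2|r|).\tag{2}
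$$
Since $\xi_j-\pi_j=\pi_j\big(e^{c\pi_j-\Lambda(\pi,c\pi)}-1\big)$,
$$
(\pi-\xi)_+\text{ is nonincreasing if }r<0,\qquad(\xi-\pi)_+\text{ is nonincreasing if }r>0.\tag{3}
$$
In each case the vector is a product of two nonnegative nonincreasing sequences.

### A.2 GD preserves the order

**Proof of Proposition 3.3.** Sort both vectors. Both remain sorted after the step. Fix $l\ge2$ and put
$$
w=(\pi_1,\dots,\pi_l)/P_l(\pi),\qquad B=bP_l(\pi),
$$
and define $w'$ and $B'$ in the same way from $\pi'$ and $b'$. By (1), we have $B\ge B'$, $w_l\le w_l'$ and $(w'_j)_{j<l}\prec_w(w_j)_{j<l}$.

The function $\psi(s)=se^{B's}$ is increasing and convex on $[0,\infty)$. Using first $w_j\ge w_l$ and then (W1),
$$
Q_l(T(\pi,b\pi))=\sum_{j<l}\frac{w_j}{w_l}e^{B(w_j-w_l)}
\ge\frac{\sum_{j<l}\psi(w_j)}{\psi(w_l)}
\ge\frac{\sum_{j<l}\psi(w'_j)}{\psi(w'_l)}=Q_l(T(\pi',b'\pi')).
$$
Likewise, (W1) gives $\sum_j\pi_je^{b\pi_j}\ge\sum_j\pi_je^{b'\pi_j}\ge\sum_j\pi'_je^{b'\pi'_j}$. ∎

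### A.3 Comparing the two directions

We now compare the directions $\xi$ and $\pi$ from the same point and with the same step length $b$. In this subsection $b$ is a free parameter.

**Lemma A.1 (Rank preservation).** *Let $\pi_i>\pi_j$ and $\delta=x_i-x_j$. Then*
$$
\log\frac{\xi_i}{\xi_j}=\delta+c(\pi_i-\pi_j),\qquad |c|(\pi_i-\pi_j)\le\frac{2|r|}{\sqrt6}\tanh\frac\delta2\le\frac{|r|}{\sqrt6}\,\delta.\tag{4}
$$
*The vector $x+b\xi$ is nonincreasing in each of these cases:*

1. *$b\ge0$ and $r\ge0$;*
2. *$b\ge0$, $r\le0$ and $b(|r|/\sqrt6-1)\le2$;*
3. *$b\le0$, $r\ge0$ and $|b|(1+r/\sqrt6)\le2$.*

*If $hr>0$ and $|r|\le r_0(h)$, then case 2 or case 3 holds for every $b$ between $0$ and $-h$.*

*Proof.* Let $s=\pi_i+\pi_j\le1$. Then $\pi_i-\pi_j=s\tanh(\delta/2)$ and
$$
|c|s\le\frac{|r|s}{\sqrt{1+s^2/2}}\le\frac{2|r|}{\sqrt6}.
$$
This proves (4).

Next, $\xi_i-\xi_j=(\xi_i+\xi_j)\tanh\big(\frac12\log(\xi_i/\xi_j)\big)$. So $\xi_i-\xi_j$ has the sign of $\log(\xi_i/\xi_j)$ and at most half its size. In the three cases, (4) gives respectively
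$$
\xi_i-\xi_j\ge0,\qquad \xi_i-\xi_j\ge-\tfrac12\big(|r|/\sqrt6-1\big)_+\,\delta,\qquad \xi_i-\xi_j\le\tfrac12\big(1+r/\sqrt6\big)\delta .
$$
In each case $\delta+b(\xi_i-\xi_j)\ge0$. Tied classes stay tied. The last claim is the definition of $r_0$. ∎

**Lemma A.2 (Single crossing).** *Let $u$ and $u'$ be nonincreasing vectors with equal sums, and suppose $(u-u')_+$ is nonincreasing. Then $u'\prec_wu$ and $\operatorname{softmax}(u)\succeq\operatorname{softmax}(u')$.*

*Proof.* The positive entries of $u-u'$ come first and its total is zero, so its partial sums are nonnegative. Hence every initial segment of $u'$ is weakly majorized by the corresponding segment of $u$.

We have $Q_l(\operatorname{softmax}(u))=\sum_{j<l}e^{u_j-u_l}$. If $u_l\le u'_l$, the inequality for $Q_l$ follows from (W1). If $u_l>u'_l$, then $u_j-u'_j\ge u_l-u'_l$ for all $j<l$, and the inequality holds term by term. ∎

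With large steps and $|r|>\sqrt6$, SAM can reorder the classes, and Lemma A.2 no longer applies. The next lemma shows that up to $2\sqrt3$ only the leader can change position, and that it cannot fall far.

**Lemma A.3 (Radius at most $2\sqrt3$).** *Let $n\ge2$ and $-2\sqrt3\le r<0$. Then:*

1. *$\xi_2\ge\dots\ge\xi_n$;*
2. *$\sum_{j\ge2}(\xi_j-\xi_1)_+\le\pi_1-\pi_2$;*
3. *$\xi\prec_w\pi$;*
4. *for $l\ge2$ and $\theta_l=\min(\xi_1,\xi_l)$, we have $(\xi_{(j)}-\theta_l)_{j<l}\prec_w(\pi_j-\pi_l)_{j<l}$.*

*Proof.* For $i<j$ and $s=\pi_i+\pi_j$, the inequality $\log(\pi_i/\pi_j)\ge2(\pi_i-\pi_j)/s$ gives
$$
\log(\xi_j/\xi_i)\le(\pi_i-\pi_j)\big(|c|-2/s\big).\tag{5}
$$

**Claim 1.** If $i\ge2$, then $\pi_1\ge s/2$. Hence $s\le2/3$ and $\|\pi\|^2\ge3s^2/4$, so
$$
|c|s\le\frac{2\sqrt3\,s}{\sqrt{1+3s^2/4}}\le2 .
$$
By (5), $\xi_j\le\xi_i$.

**Claim 2.** By claim 1 we may assume $\xi_2>\xi_1$. Put $s=\pi_1+\pi_2\le1$. Then
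$$
(1+2/s)^2(1+s^2/2)=3+2s+4/s+4/s^2+s^2/2\ge13 .
$$
Since $c^2\le12/(1+s^2/2)$, it follows that $|c|\le1+2/s$. By claim 1 and (5),
$$
\sum_{j\ge2}(\xi_j-\xi_1)_+=\sum_{j\ge2}\xi_j\Big(1-\frac{\xi_1}{\xi_j}\Big)_+\le1-\frac{\xi_1}{\xi_2}\le\log\frac{\xi_2}{\xi_1}\le\pi_1-\pi_2 .
$$

**Claim 3.** By (3), $\sum_{j\le k}\xi_j\le P_k(\pi)$ for all $k$. This settles the case in which $\xi_1,\dots,\xi_k$ are the $k$ largest entries of $\xi$.

Otherwise, claim 1 gives $\xi_1<\xi_{k+1}$ and $P_k(\xi)=\sum_{j=2}^{k+1}\xi_j$. If $\xi_1\ge\pi_{k+1}$, this sum is at most $P_{k+1}(\pi)-\pi_{k+1}=P_k(\pi)$. If $\xi_1<\pi_{k+1}$, then claim 2 gives
$$
P_k(\xi)\le k\xi_1+\pi_1-\pi_2\le\pi_1+(k-1)\pi_{k+1}\le P_k(\pi).
$$

**Claim 4.** There are three cases.

- If $\xi_1<\xi_l$, the left vector is $(\xi_2-\xi_1,\dots,\xi_l-\xi_1)$. Its entries are nonnegative, and by claim 2 their sum is at most $\pi_1-\pi_l$. This is the first entry of the right vector, which is also nonnegative.
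- If $\xi_1\ge\xi_l\ge\pi_l$, then $\theta_l\ge\pi_l$, and the claim follows from claim 3.
- If $\xi_1\ge\xi_l$ and $\xi_l<\pi_l$, the left vector is a permutation of $(\xi_j-\xi_l)_{j<l}$. By (3), $\xi_j-\xi_l\le\pi_j-\pi_l$ for each $j<l$. ∎

**Proposition A.4.** *Let $b\ge0$ and $r<0$. If $b(|r|/\sqrt6-1)\le2$ or $|r|\le2\sqrt3$, then*
$$
T(\pi,b\xi)\preceq T(\pi,b\pi),\qquad\Lambda(\pi,b\xi)\le\Lambda(\pi,b\pi).
$$
*If $b\ge0$ and $r>0$, both relations are reversed.*

*Proof.* The case $n=1$ is trivial. Suppose that $r>0$, or that $r<0$ and $b(|r|/\sqrt6-1)\le2$. Then $x+b\xi$ and $x+b\pi$ are nonincreasing by Lemma A.1. The claims follow from (3), Lemma A.2 and (W1).

Now let $-2\sqrt3\le r<0$. Claim 3 of Lemma A.3 and (W2) give $x+b\xi\prec_wx+b\pi$. By (W1), this proves the inequality for $\Lambda$.

Fix $l\ge2$. By claim 1, $\xi_j\ge\theta_l$ for all $j\le l$. So the $l$-th largest entry of $x+b\xi$ is at least $x_l+b\theta_l$. By (W2), its $l-1$ largest entries are weakly majorized by $(x_j+b\xi_{(j)})_{j<l}$. Therefore
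$$
Q_l(T(\pi,b\xi))\le\sum_{j<l}e^{x_j-x_l+b(\xi_{(j)}-\theta_l)}\le\sum_{j<l}e^{x_j-x_l+b(\pi_j-\pi_l)}=Q_l(T(\pi,b\pi)).
$$
The first inequality uses (W1). The second uses claim 4, (W2) and (W1). ∎

### A.4 The trajectory comparison

**Proof of Theorem 3.4.** (a) We show by induction that $\pi^S\preceq\pi^G$ and $\omega^S\le\omega^G$. Both hold at $t=0$. Suppose they hold at time $t$. By (2),
$$
0<b^S=|h_t|\tilde m^S<|h_t|m^S\le|h_t|m^G=b^G .
$$
Since $b^S\le|h_t|$, the radius condition lets us apply Proposition A.4. Combining it with Proposition 3.3,
$$
T(\pi^S,b^S\xi^S)\preceq T(\pi^S,b^S\pi^S)\preceq T(\pi^G,b^G\pi^G),
$$
$$
b^S+\Lambda(\pi^S,b^S\xi^S)\le b^S+\Lambda(\pi^S,b^S\pi^S)<b^G+\Lambda(\pi^G,b^G\pi^G).
$$
By Theorem 3.1, the order persists and $\omega^G-\omega^S$ strictly increases. So $m^S<m^G$ for $t\ge1$, and (1) gives $M_k^S<M_k^G$. GD keeps $y^*$ in first place, so $p_{y^*}^S\le M_1^S<M_1^G=p_{y^*}^G$.

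(b) By Lemma A.1, both methods preserve the initial ranking, in which we take $y^*=1$. Let $\delta_j=z_1-z_j\ge0$, and suppose $\delta_j^S\le\delta_j^G$ at time $t$. The vector $\pi^S-\xi^S$ sums to zero, so by (3) its first entry is its largest. Using $b^S\le b^G$ and $\pi_1^S\le\pi_1^G$ from (a),
$$
b^S(\xi_1^S-\xi_j^S)\le b^S(\pi_1^S-\pi_j^S)=b^S\pi_1^S\big(1-e^{-\delta_j^S}\big)\le b^G\pi_1^G\big(1-e^{-\delta_j^G}\big).
$$
The outer terms are the increments of $\delta_j^S$ and $\delta_j^G$, which completes the induction.

(c) Now $\tilde m^S>m^S$ by (2). The induction in (a) goes through with every comparison reversed, using the last sentence of Proposition A.4. ∎

**Proof of Corollary 3.5.** Let $q$ be the perturbed prediction, so that $q_j=p_je^{rg_j/\|g\|}/Z$ for a normalizer $Z$. Since $hr>0$, after one step
$$
z_j^S-z_j^G=-h(q_j-p_j)=-|h|\,p_j\psi_j,\qquad\psi_j=\operatorname{sign}(r)\big(e^{rg_j/\|g\|}/Z-1\big).
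$$
Here $\psi_j$ is a strictly increasing function of $g_j$, and $\sum_jp_j\psi_j=0$. The vector $g$ is largest at $y^*$ and smallest at $y$, so $\psi_{y^*}>0>\psi_y$. Also $p_j\le p_{y^*}$ for $j\ne y$. Hence $p_j\psi_j\le p_{y^*}\psi_{y^*}$ for all $j$, strictly for $j=y$. SAM thus lowers the logit of $y^*$ at least as much as any other, and strictly more than that of $y$. This gives $\alpha_{y^*}^S<\alpha_{y^*}^G$.

For $h<0$, the label inequality is Theorem 3.4(a) at $t=1$. For $h>0$, put $\beta=hm$. By case 3 of Lemma A.1, the vectors $u=x-\beta\pi$ and $u'=x-\beta\xi$ are nonincreasing. Then (3), Lemma A.2 and (W1) give $\Lambda(\pi,-\beta\xi)\le\Lambda(\pi,-\beta\pi)$.

By (2), $b^S<-\beta$, and $b\mapsto b+\Lambda(\pi,b\xi)$ is strictly increasing. Therefore
$$
\omega^{1,S}-\omega^0<-\beta+\Lambda(\pi,-\beta\xi)\le-\beta+\Lambda(\pi,-\beta\pi)=\omega^{1,G}-\omega^0.\qquad∎
$$

### A.5 Sharpness of the radius conditions

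**Proof of Proposition 3.6.** The iterates depend continuously on the initial logits, so one example suffices for each part.

(a) Start with $\pi=(s,s,1-2s,0,\dots,0)$. As $s\downarrow1/3$, we have $|c|\to|r|\sqrt3/2>3$ and
$$
\log(\xi_3/\xi_1)=(3s-1)\big(|c|-3+o(1)\big).
$$
Fix $s>1/3$ for which this is positive. Then $\xi_3>1/3$, and $\xi_3$ is the unique largest entry of $\xi$. If $n>3$, move a little mass from class 3 to each of the classes $4,\dots,n$, keeping these two properties. Choose $\omega^0$ so that $\tilde m^0\ge0.9$, and let $a=|h|\to\infty$.

Under GD, classes 1 and 2 remain tied for first place, so every $\pi_j\le1/2$. Hence $M_1^{2,G}\le1/2$. Each step raises $\omega$ by at most $3a/2$, so $\omega^{2,G}\le\omega^0+3a$.

Under SAM, each step raises $\omega$ by at least $b(1+\xi_3)+\log\pi_3$. The first step raises it by at least $1.2a-O(1)$, and $\pi^1\to e_3$. Consequently $\tilde m^1\to1$ and $\xi^1\to e_3$. The second step then raises $\omega$ by at least $(2-o(1))a$, and $\pi^2\to e_3$. Thus $\omega^{2,S}\ge(3.2-o(1))a$ and $M_1^{2,S}\to1$. Both claims hold for large $a$.

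(b) Write $\tilde m=mE/(1-m+mE)$ with $E=e^{c+\Lambda(\pi,c\pi)}$. This shows that the increment $\omega^+-\omega$ extends continuously to $m\in[0,1]$ and to the closed simplex. It therefore suffices to prove that SAM has the strictly larger increment at
$$
m=1,\qquad\pi=(\sigma(\delta),\sigma(-\delta),0,\dots,0)
$$
for some $\delta>0$. There $b=-h$ for both methods, and
$$
\omega^+-\omega=-\tfrac32h+\log\cosh(\delta^+/2)-\log\cosh(\delta/2),\qquad\delta^+=\delta-h(\xi_1-\xi_2).
$$
As $\delta\to0$, we have $c\to2r/\sqrt6$, and
$$
\delta^+=\lambda(r)\,\delta+o(\delta),\qquad\lambda(r)=\frac{2-h}{2}-\frac{hr}{2\sqrt6}.
$$
If $h<2$, the hypothesis gives $\lambda(r)<-\lambda(0)<0$. If $h\ge2$, then $\lambda(r)<\lambda(0)\le0$. In both cases $|\lambda(r)|>|\lambda(0)|$, so SAM has the larger increment for small $\delta$. ∎

### A.6 Long-run dynamics

**Proof of Theorem 3.7.** (a) Take $y^*=1$, and let $\delta_j=z_1-z_j>0$ for $2\le j\le n$. By (4),
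$$
\log(\xi_1/\xi_j)\ge\chi(\delta_j),\qquad\chi(\delta)=\delta-2\tanh(\delta/2),
$$
and $\chi$ is positive and increasing on $(0,\infty)$. Hence $\xi_1\ge1/n$ and $\xi_1-\xi_j\ge(1-e^{-\chi(\delta_j)})/n$.

Each step raises $\omega$ by at least $b$, so (2) gives $b_t\ge|h|\sigma(\omega^0-2|r|)>0$. By induction, $\omega^t$ and every $\delta_j^t$ grow at least linearly. It follows that $1-\tilde m^t$ and $1-\xi_1^t$ decay geometrically.

The increments of $z_1-z_j$ and $z_1-z_y$ are $b(\xi_1-\xi_j)$ and $b(\xi_1+1)$. They equal $|h|$ and $2|h|$ up to summable errors. Summing over $t$ proves the claim.

(b) Let $\bar z$ be the mean logit over $K$. We use the coordinates
$$
v=(z_j-\bar z)_{j\in K},\qquad\varepsilon_j=e^{z_j-\bar z}\quad(j\notin K,\text{ including }j=y),
$$
where $v$ has sum zero. Then $p$ is proportional to $(e^v,\varepsilon)$. Let $q$ be the perturbed prediction and $\bar q$ its mean over $K$. The update is
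$$
v_j^+=v_j+|h|(q_j-\bar q),\qquad\varepsilon_j^+=\varepsilon_j\exp\big(|h|(q_j-\mathbf 1_{j=y}-\bar q)\big).
$$
Since $g\ne0$ at $(v,\varepsilon)=0$, these formulas define a smooth map on a full neighborhood of the origin, and the origin is a fixed point.

At $\varepsilon=0$, the restriction of $q$ to $K$ is $\operatorname{softmax}(v+c\operatorname{softmax}(v))$, with $c=r/\sqrt{1+1/k}+O(\|v\|^2)$. Hence, for $j\in K$,
$$
q_j=\frac1k+\frac1k\Big(1-\frac{|r|}{\sqrt{k(k+1)}}\Big)v_j+O(\|v\|^2).
$$
The Jacobian at the origin is block triangular, and its eigenvalues are among
$$
1+\frac{|h|}{k}\Big(1-\frac{|r|}{\sqrt{k(k+1)}}\Big),\qquad e^{-|h|/k},\qquad e^{-|h|(1+1/k)}.
$$
By hypothesis, all three lie in $(-1,1)$. So every orbit that starts near the origin converges to it geometrically. The nearby points with $\varepsilon>0$ correspond to a nonempty open set of logits.

Along these orbits, the increments of $\log\varepsilon_y$ equal $-|h|(1+1/k)$ up to summable errors, and $\log p_y=\log\varepsilon_y+O(1)$.

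(c) Put $\beta_t=h\tilde m^t$. By Theorem 3.1, $\omega^t-\omega^{t+1}\in[\beta_t,2\beta_t]$. If $\omega^t$ were bounded below, then (2) would bound $\beta_t$ away from zero, a contradiction. Hence $\omega^t\to-\infty$, $\sum_t\beta_t=\infty$ and $\beta_t\to0$.

For all large $t$, case 3 of Lemma A.1 applies, so the ranking is preserved. The quantity $D=x_1-x_n\ge0$ then decreases at each step by
$$
\beta_t(\xi_1-\xi_n)\ge\beta_t(1-e^{-D})/n .
$$
Since $\sum_t\beta_t=\infty$, we get $D\to0$. So $\pi$ and $\xi$ tend to the uniform vector, and $c+\Lambda(\pi,c\pi)\to\gamma:=r\sqrt{1+1/n}$.

It follows that $\omega^t-\omega^{t+1}\sim(1+1/n)\beta_t\sim h(1+1/n)e^{\omega^t+\gamma}$, which tends to zero. Therefore
$$
e^{-\omega^{t+1}}-e^{-\omega^t}\longrightarrow h(1+1/n)e^{\gamma}.
$$
Summing over $t$ and using $p_j^t\sim e^{\omega^t}/n$ gives $t\,p_j^t\to e^{-\gamma}/(hV)$. ∎
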